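# Adversarial Noises of Deep Random Networks Are Linearly Separable up to a Sharp Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yu, Lu and He proved that the labeled one-step $\ell_2$ adversarial noises of a random two-layer ReLU network are linearly separable. They left open deep networks and the $\ell_\infty$ sign attack. We settle both cases and determine how many noises can be separated. With input dimension $d$ and $L$ hidden layers of width $m$, one data-independent classifier separates the noises of any $n$ inputs with high probability when $d\gtrsim L^3\log n$ and $m\gtrsim L^6\log(nL)$. We also prove a converse against all linear classifiers. For polynomial widths and $1\ll L\ll(d/\log d)^{1/3}$, the largest separable sample size is $\exp((1+o(1))c_*d/(2L^3))$ for the $\ell_2$ attack, where $c_*$ is an absolute constant. For the sign attack the exponent is multiplied by exactly $2/\pi$. For the $\ell_2$ attack we also obtain an exponential converse at every fixed depth, including the original two-layer model.

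## 1 Introduction

A small perturbation of an input can change the prediction of a neural network, and one gradient step is often enough to find it (Goodfellow et al., 2015). Each perturbation is built for a single input, yet together they have a simple structure. Zhang et al. (2023, Theorem 3.1 of the arXiv version) considered the random network $a^\top\sigma(Wx)$. They showed that $-W^\top a$ separates the labeled $\ell_2$ noises of $n$ inputs with probability at least $1-Cn(e^{-cd}+e^{-cm})$. They proposed extending this to multi-layer networks and to the sign attack, noting that the sign obstructs their Gaussian analysis.

Their theorem gives a sufficient condition. It does not say whether separability ever fails. We therefore ask:

> *How many adversarial noises of a random network can be linearly separated, and how does this number depend on the depth and the attack?*

The answer is governed by the correlation $\kappa_L\sim c_*L^{-3}$ between the signals backpropagated from two orthogonal inputs. When $m\ge dL^7$ and $1\ll L\ll(d/\log d)^{1/3}$, the capacity $n^*$ satisfies
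$$
\log n^*=(1+o(1))\,\frac{\beta^2\kappa_Ld}{2},\qquad \beta^2=\begin{cases}1&\text{for the $\ell_2$ attack,}\\ 2/\pi&\text{for the sign attack.}\end{cases}
$$

For the lower bound, we average the backpropagated signal over the first-layer preactivations and use the average to build a classifier. We then decompose the classifier with respect to the gradient, so the sign is applied only to a vector on which we have conditioned. For the upper bound, we place inputs on small blocks of coordinates. Outside a block the gradient coordinates are conditionally independent, and Slepian's inequality applies to them one at a time, even through the sign.

Our contributions are the following.

- We prove linear separability at every depth, at finite width, for both attacks (Theorem 3.1).
- We show that beyond the resulting threshold no linear classifier works, with the same leading constant (Theorem 3.5).
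- For the $\ell_2$ attack, we show that $e^{O(d)}$ inputs destroy separability at every fixed depth (Theorem 3.6), and that uniformly random inputs suffice for both converses (Corollary 3.8).

### 1.1 Related work

The closest work is Zhang et al. (2023). We know of no later extension of their theorem to deep networks or sign attacks, and of no converse. Adversarial examples for a single input of a random network were studied by Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021), Montanari and Wu (2023), and Daniely and Mehalel (2026). Our use of Gaussian conditioning follows Montanari and Wu and Zhang et al. For two-layer networks, Melamed et al. (2023) find a universal adversarial direction, and Kumano et al. (2024) show that perturbations carry class features.

The kernel we use is due to Cho and Saul (2009). Its behavior at large depth is known (Hayou et al., 2019; Buchanan et al., 2021), as is the decorrelation of gradients with depth (Balduzzi et al., 2017). Buchanan et al. prove finite-width concentration of backpropagated signals by tracking angles. Parts (a) and (b) of Lemma 3.3 are estimates of that kind, which we prove in the form we need. The sign symmetry behind Proposition 3.4 and our fourth-moment bound appears in Hanin and Nica (2020). Theorem 3.6 uses the Hessian ascent of Subag (2021) for spherical spin glasses.

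## 2 Problem Setup and Notations

Let $d\ge2$ and let $\sigma$ be the ReLU. The network is
$$
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\sigma(z_l)\quad(1\le l\le L),\qquad f(x)=\langle a,h_L\rangle .
$$
Here $W:=W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. Rescaling a layer or an input does not change the direction of the gradient. So the variances are immaterial, we may take all inputs to be unit vectors, and $L=1$ is the model of Zhang et al. Inputs are chosen independently of the weights.

Let $D_l=\sqrt{2/m}\,\mathrm{diag}(\mathbf 1\{z_l>0\})$. Backpropagation gives
$$
g_L=D_La,\qquad g_l=D_lW_{l+1}^\top g_{l+1},\qquad \nabla f(x)=W^\top g_1,\qquad \langle g_l,z_l\rangle=f(x). \tag{1}
$$
The vector $g_1$ depends only on $z=Wx$ and the upper weights $U=(W_2,\dots,W_L,a)$. We write it as $g(z)$ and define the *mean signal*
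$$
b=\mathbb E_{z\sim\mathcal N(0,I_m)}\,g(z).
$$
It is a function of $U$ alone. For $L=1$ it equals $a/\sqrt{2m}$.

Take a label $y\in\{\pm1\}$ and a loss $\ell(yf(x))$ with $\ell'<0$. The one-step noise $r_x$ is a positive multiple of $-y\,\phi(\nabla f(x))$, where $\phi$ acts coordinatewise:

- for the **$\ell_2$ attack**, $\phi(t)=t$, and we set $\beta=1$;
- for the **sign attack** (FGSM), $\phi(t)=\operatorname{sign}t$, and we set $\beta=\sqrt{2/\pi}$.

**Definition 1 (Separability and capacity).** A vector $v$ *separates* the noises if $\langle v,y_ir_{x_i}\rangle>0$ for all $i$. The *capacity* $n^*$ is the supremum of those $n$ such that, for every list of $n$ inputs, a separating vector exists with probability at least $1/2$.

With $u=-v$, separation means that $\langle u,\phi(\nabla f(x_i))\rangle>0$ for all $i$. Our results therefore hold for all labels and step sizes.

Let
$$
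K(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)\,q}{\pi},
$$
let $K_l$ be its $l$-fold composition, and put $\kappa=\kappa_L=K_L'(0)$. For example, $\kappa_1=1/2$.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\hat w=w/|w|$, taking a fixed unit vector if $w=0$. The expression $X=Y\pm\epsilon$ means $|X-Y|\le\epsilon$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\Phi$ is the standard normal distribution function.

We freely use Bernstein's inequality, Gaussian concentration, and the bound $\mathbb P(|\zeta|>t)\le e^{-t^2/2}$ for a standard normal $\zeta$. The unit sphere of any norm on $\mathbb R^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. *Slepian's inequality* states that if centered Gaussian vectors $X,Y$ have equal variances and $\operatorname{Cov}X\le\operatorname{Cov}Y$ entrywise, then $\mathbb P(X_i\le t_i\ \forall i)\le\mathbb P(Y_i\le t_i\ \forall i)$. By symmetry the same holds for the events $\{X_i\ge t_i\ \forall i\}$ and $\{Y_i\ge t_i\ \forall i\}$.

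## 3 Provable Capacity for Separating Adversarial Noises

We first construct a separating vector, and then show that its guarantee cannot be improved by choosing another one.

### 3.1 Linear Separability at Any Depth

**Theorem 3.1.** *Consider either attack, any $L\ge1$, and any $n$ inputs. For $0<\epsilon\le1/2$, put*
$$
t=\frac{(1-\epsilon)\sqrt\kappa\,(\beta\sqrt d-2)_+}{1+4\sqrt\kappa}.
$$
*Then $v=-W^\top b$ separates the noises with probability at least*
$$
1-n\Big(3e^{-t^2/2}+CL^4\epsilon^{-1}e^{-c\epsilon^2m/L^6}\Big).
$$

For $L=1$ and the $\ell_2$ attack, this recovers the classifier and the bound of Zhang et al. The vector $v$ does not depend on the data, so the guarantee covers test inputs as well.

*Proof.* We use two lemmas, proved in Appendix A.

**Lemma 3.2.**

1. *$L^3\kappa_L$ converges to a constant $c_*\in(0,\infty)$. In particular, $c\le L^3\kappa_L\le C$.*
2. *$K_L'(q)\le\kappa_L(1+\pi q_+)$ for $-1\le q\le1/\pi$.*
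3. *$K_L'$ has nonnegative Taylor coefficients summing to $1$, and $\int_0^1\sqrt{K_L'''(q)}\,dq\ge\sqrt{\pi\kappa_L}$.*

**Lemma 3.3.** *Let $0<\tau\le c\kappa$, and let $x,x'$ be unit vectors with $q=\langle x,x'\rangle$. With probability at least $1-CL\tau^{-1}e^{-cm\tau^2}$:*

*(a) $|h_L(x)|$ and $|g(Wx)|$ equal $1\pm CL\tau$;*

*(b) $\langle g(Wx),g(Wx')\rangle=K_L'(q)\pm CL^2\tau$, and the error is at most $C\tau$ if $q\le1/\pi$;*

*(c) $\langle b,g(Wx)\rangle$ and $|b|^2$ equal $\kappa\pm C\tau$.*

*In particular, $|h_L(x)|\le\frac32|g(Wx)|$ and $\rho:=\langle\hat b,\hat g(Wx)\rangle=\sqrt\kappa\,(1\pm C\tau/\kappa)$.*

Assume $t>0$, fix an input $x$, and write $z=Wx$ and $g=g(z)$. Apply Lemma 3.3 with $\tau=c\epsilon\kappa$. Except with probability $CL^4\epsilon^{-1}e^{-c\epsilon^2m/L^6}$, the vectors $g,b$ are nonzero and
$$
\rho\ge\rho_0:=(1-\epsilon)\sqrt\kappa,\qquad |h_L|\le\tfrac32|g|. \tag{2}
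$$

Let $\Pi=I-xx^\top$. We can write $W=zx^\top+\tilde W\Pi$, where $\tilde W$ is a standard Gaussian matrix independent of $(z,U)$. Decompose $\hat b=\rho\hat g+\sqrt{1-\rho^2}\,e$ with $e$ a unit vector orthogonal to $\hat g$. Then $\gamma=\tilde W^\top\hat g$ and $\gamma'=\tilde W^\top e$ are independent standard Gaussian vectors, independent of $(z,U)$, and
$$
G:=W^\top\hat g=\Pi\gamma+\omega x,\qquad V:=W^\top\hat b=\Pi\big(\rho\gamma+\sqrt{1-\rho^2}\,\gamma'\big)+\zeta_1x. \tag{3}
$$
Here $\omega=\langle z,\hat g\rangle$, which equals $f(x)/|g|$ by (1). The variable $\zeta_1=\langle z,\hat b\rangle$ is standard normal because $b$ is independent of $z$.

For the $\ell_2$ attack, set $\psi=\hat G$ and $\nu(\cdot)=|\cdot|$. For the sign attack, set $\psi=\operatorname{sign}(G)/\sqrt d$ and $\nu(\cdot)=\|\cdot\|_1/\sqrt d$. In both cases $|\psi|\le1$, $\langle G,\psi\rangle=\nu(G)$, and $\nu$ is a $1$-Lipschitz norm. We must show that $\langle V,\psi\rangle>0$.

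The vector $\psi$ is a function of $(z,U,\gamma)$. Hence $\langle\gamma',\Pi\psi\rangle=\zeta_2|\Pi\psi|$ for a standard normal $\zeta_2$ independent of $\zeta_1$. Since $|\Pi\psi|^2+\langle x,\psi\rangle^2\le1$, Cauchy–Schwarz gives
$$
\langle V,\psi\rangle\ge\rho\,\langle\Pi\gamma,\psi\rangle-\sqrt{\zeta_1^2+\zeta_2^2}.
$$
Moreover, $\langle\Pi\gamma,\psi\rangle\ge\nu(G)-|\omega|\ge\nu(\Pi\gamma)-2|\omega|$.

Each of the following fails with probability at most $e^{-t^2/2}$:
$$
\zeta_1^2+\zeta_2^2<t^2,\qquad |f(x)|\le t|h_L|,\qquad \nu(\Pi\gamma)\ge\beta\sqrt d-2-t.
$$
The first is the exact $\chi_2^2$ tail. The second holds because $a$ is independent of $h_L$. The third is Gaussian concentration, since $\mathbb E\nu(\Pi\gamma)\ge\mathbb E\nu(\gamma)-1\ge\beta\sqrt d-2$.

On these events and (2), we have $|\omega|\le3t/2$, and so
$$
\langle V,\psi\rangle>\rho(\beta\sqrt d-2-4t)-t\ge0.
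$$
The last step holds because the definition of $t$ gives $\beta\sqrt d-2\ge t/\rho_0+4t$. A union bound over the inputs finishes the proof. ∎

In the two-layer model, the error exponent of this classifier can be found exactly.

**Proposition 3.4.** *For $L=1$, the $\ell_2$ attack and $0<\epsilon\le1/2$, the vector $-W^\top a$ fails to separate with probability at most $n\big((\frac12+\epsilon)^{d/2}+Ce^{-c\epsilon^2m}\big)$. For one input, its failure probability tends to $2^{-d/2+O(\log d)}$ as $m\to\infty$.*

*Proof.* Let $w_j$ be the rows of $W$ and let $S=\{j:\langle w_j,x\rangle>0\}$. The vectors $\operatorname{sign}(a_j)w_j$ are standard Gaussian and independent of $a$. Given these vectors and the $|a_j|$, the signs of the $a_j$ make $S$ a uniformly random set. So, given $S$ and the $|a_j|$,
$$
\sum_{j\in S}a_jw_j=|a_S|\gamma,\qquad \sum_{j\notin S}a_jw_j=|a_{S^c}|\gamma'
$$
with independent standard Gaussian $\gamma,\gamma'$. Failure means $\zeta\le-R|\gamma|$, where $R=|a_S|/|a_{S^c}|$ and $\zeta=\langle\gamma',\hat\gamma\rangle$. Its conditional probability is at most
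$$
\mathbb Ee^{-R^2|\gamma|^2/2}=\big(|a_{S^c}|^2/|a|^2\big)^{d/2}.
$$
By Bernstein's inequality, the ratio is at most $\frac12+\epsilon$ except with probability $Ce^{-c\epsilon^2m}$. As $m\to\infty$, $R\to1$, and $\mathbb P(\zeta\le-|\gamma|)$ is the measure of a cap of angular radius $\pi/4$ in $S^d$. ∎

### 3.2 Linear Separability Fails Beyond the Capacity

**Theorem 3.5.** *Consider either attack. For every $\epsilon\in(0,1)$ there are $L_0,d_0$ such that the following holds for $L\ge L_0$ and $d\ge d_0$. Put*
$$
n_0=d^2\exp\big((1+\epsilon)\beta^2\kappa d/2\big)
$$
*and suppose $m\ge L^7\log n_0$. Then there is a set of at most $n_0$ inputs such that, with probability at least $1-1/d$, no vector separates their noises.*

*Proof outline.* The full proof is in Appendix B. We split the coordinates into blocks and put many nearly orthogonal inputs on each block. Any candidate classifier has little mass on some block, and we test it on the inputs of that block.

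After the mean signal is removed, their gradients have correlations much smaller than $\kappa$. Slepian's inequality lets us replace them by conditionally independent Gaussian vectors with means of norm about $\sqrt{\kappa d}$. Each is misclassified with probability at least about $e^{-\beta^2\kappa d/2}$. The chance that none is misclassified is then small enough for a union bound over a net of classifiers. ∎

This argument needs $\kappa$ to be small. At small depth we use a different one.

**Theorem 3.6.** *Consider the $\ell_2$ attack. For every $L\ge1$ there is $C_L$ such that, if $d\ge C_L$ and $m\ge C_Ld$, some set of at most $e^{C_Ld}$ inputs has non-separable noises with probability at least $1-1/d$.*

*Proof outline.* The full proof is in Appendix C. Fix a unit vector $u$ and consider inputs $x\perp u$. The derivative $\langle u,\nabla f(x)\rangle$ is a constant of size at most about $\sqrt{\kappa d}$, plus a conditionally Gaussian field with covariance close to $K_L'-\kappa$. Hessian ascent and Lemma 3.2 show that this field reaches about $-\sqrt{\pi\kappa d}$. Since $\pi>1$, the derivative is negative somewhere. ∎

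**Corollary 3.7.**

1. *For either attack, if $L\to\infty$, $L^3\log d=o(d)$ and $m\ge dL^7$, then*
$$
\log n^*=(1+o(1))\,\frac{\beta^2c_*d}{2L^3}.
$$
2. *For the $\ell_2$ attack and all $L\ge1$, $d\ge C$ and $m\ge CdL^7$,*
$$
\big\lfloor c\,e^{cd/L^3}\big\rfloor\le n^*\le d^2e^{Cd/L^3}.
$$

*Proof.* In part 1, $\kappa\to0$ and $\kappa d/\log d\to\infty$. For fixed $\epsilon$, Theorem 3.1 has $t^2=(1-\epsilon)^2(1+o(1))\beta^2\kappa d$, and its width term is negligible next to $e^{-t^2/2}$. Theorem 3.5 applies because $\log n_0\le d$ eventually. Now let $\epsilon\to0$.

For part 2, take $\epsilon=1/2$ in both theorems, and use Theorem 3.6 for the finitely many $L<L_0$. ∎

For the $\ell_2$ attack, the hard inputs need no special structure.

**Corollary 3.8.** *Suppose the $\ell_2$ noises of some $n$ inputs are non-separable with probability at least $1-1/d$. Then those of $\lceil Cdn\log(4n)\rceil$ independent uniform points on the sphere are non-separable with probability at least $1-3/d$.*

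*Proof.* The law of $W$ is rotation invariant, so the hypothesis holds for every rotation of the given inputs. By Markov's inequality, with probability at least $1-2/d$ over the weights, a uniformly random rotation gives non-separable noises with probability at least $1/2$. Each rotated input is uniform on the sphere. For such weights, a union bound gives
$$
\mathbb P_x\{\langle u,\nabla f(x)\rangle\le0\}\ge\frac1{2n}\qquad\text{for every }u.
$$
These sets of inputs form a class of VC dimension at most $d$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), $C\alpha^{-1}(d\log(2/\alpha)+\log(1/\delta))$ independent samples hit every set of measure at least $\alpha$ in such a class, with probability at least $1-\delta$. Take $\alpha=1/(2n)$ and $\delta=1/d$. ∎

**Remark 1.** Let $n=d^\alpha$ with fixed $\alpha>2$, and let $m\ge dL^7$. For both attacks, Theorems 3.1 and 3.5 show that the separability guarantee is lost at depth $\Theta_\alpha\big((d/\log d)^{1/3}\big)$.

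## 4 Discussion and Conclusion

One-step adversarial noises of a random ReLU network share a component whose relative squared size decays as $L^{-3}$. At large depth this component accounts for the whole capacity, to first order in the exponent. A classifier fitted to the noises does no better than one read off from the weights, and taking signs costs a factor $2/\pi$ in the exponent.

Several questions remain. We do not identify the constant in the capacity exponent at fixed depth, and our converse for the sign attack requires $L\ge L_0$. We do not claim that the powers of $L$ in the width conditions are optimal. Trained networks and multi-step attacks are outside the scope of these results.

## Appendix A. Proofs of the Lemmas in Theorem 3.1

Define the angle map $T(\theta)=\arccos K(\cos\theta)$. Given $q$, let $\theta_0=\arccos q$ and $\theta_{l+1}=T(\theta_l)$. Since $K'(\cos\theta)=1-\theta/\pi$,
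$$
K_L'(q)=\prod_{l=0}^{L-1}(1-\theta_l/\pi). \tag{4}
$$

### A.1 Proof of Lemma 3.2

*Part 1.* We have $\cos T(\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi$. Thus $0<T(\theta)<\theta$ on $(0,\pi]$, and $T(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Starting from $\theta_0=\pi/2$, the angles decrease to $0$ and
$$
\theta_{l+1}^{-1}=\theta_l^{-1}+\frac1{3\pi}+O(\theta_l).
$$
This gives first $\theta_l\sim3\pi/l$, and then $\theta_l=3\pi/l+O(l^{-2}\log l)$. By (4), $\log\kappa_L+3\log L$ converges.

*Part 2.* We have $K(0)=1/\pi$ and $K'(q)=\frac12+\frac1\pi\arcsin q$. So $K$, and hence $K_L$, has nonnegative Taylor coefficients, and $K_L'$ is convex on $[0,1)$. By the chain rule and (4),
$$
K_L'(1/\pi)=2\kappa_{L+1}\le2\kappa_L.
$$
Convexity gives the claim on $[0,1/\pi]$. For $q<0$, use that $K_L'=\prod_{l<L}K'\circ K_l$ is nondecreasing.

*Part 3.* The coefficients sum to $K_L'(1)=1$. On $[0,1)$, all terms in the third derivative of $K_{L-1}\circ K$ are nonnegative. Hence
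$$
K_L'''(q)\ge K_{L-1}'(1/\pi)\,K'''(q)=\frac{2\kappa_L\,q}{\pi(1-q^2)^{3/2}}.
$$
Finally, $\int_0^1q^{1/2}(1-q^2)^{-3/4}dq=\frac12\Gamma(\frac34)\Gamma(\frac14)=\pi/\sqrt2$. ∎

### A.2 Proof of Lemma 3.3

Primes refer to the input $x'$. Since $\tau\le c\kappa$, the product $L\tau$ is smaller than any fixed constant we need. Parts (a) and (b) use $O(L)$ estimates, each failing with probability at most $Ce^{-cm\tau^2}$.

**Forward pass.** Let $\alpha_l$ be the angle between $h_l$ and $h_l'$, and let $S_l=\{j:z_{l,j}>0\}$. Condition on the layers below $l$, with $h_{l-1},h_{l-1}'\ne0$. The vectors $\zeta=z_l/|h_{l-1}|$ and $\zeta'=z_l'/|h_{l-1}'|$ consist of $m$ independent standard Gaussian pairs with correlation $\bar q=\cos\alpha_{l-1}$. Put $p=h_l/|h_{l-1}|$ and $p'=h_l'/|h_{l-1}'|$.

The quantity $|p-p'|^2$ is an average of independent nonnegative terms bounded by $2(\zeta_j-\zeta_j')^2\sim4(1-\bar q)\chi_1^2$. Their mean is $2-2K(\bar q)$. This is at least $1-\bar q$, because $K$ is convex with $K(-1)=0$ and $K(1)=1$. Bernstein's inequality therefore gives
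$$
|p-p'|^2=(1\pm\tau)(2-2K(\bar q)),\qquad |p|^2=1\pm\tau,
$$
$$
\frac{2|S_l|}m=1\pm\tau,\qquad \frac{2|S_l\cap S_l'|}m=1-\frac{\alpha_{l-1}}\pi\pm\tau,
$$
and likewise for $p'$ and $S_l'$. In particular, $|h_l|=1\pm Cl\tau$.

The chord between $\hat p$ and $\hat p'$ has length $2\sin(T(\alpha_{l-1})/2)\pm C\tau$. Both $\alpha_l$ and $T(\alpha_{l-1})$ lie in $[0,\pi/2]$, so $\alpha_l=T(\alpha_{l-1})\pm C\tau$.

The map $T$ is $1$-Lipschitz. Indeed, for $w=\cos\theta$ we have $1-K(w)\ge K'(w)(1-w)$ and $1+K(w)\ge1+w$. Thus $\sin^2T(\theta)\ge K'(w)\sin^2\theta$, and $0\le T'(\theta)\le\sqrt{K'(w)}\le1$. It follows that $\alpha_l=\theta_l\pm Cl\tau$ and
$$
\frac{2|S_l\cap S_l'|}m=1-\frac{\theta_{l-1}}\pi\pm Cl\tau. \tag{5}
$$
We also have $|f(x)|\le\tau\sqrt m\,|h_L|$ by the Gaussian tail bound, and likewise for $x'$.

**Backward pass.** Fix $l\ge2$, and let $\Pi_l$ project onto the span of $h_{l-1}$ and $h_{l-1}'$. Put $\tilde W=W_l(I-\Pi_l)+W^\circ\Pi_l$, where $W^\circ$ is an independent copy of $W_l$. Then $\tilde W$ is standard Gaussian and independent of $W_l\Pi_l$ and all other layers. These determine $g_l,g_l',D_{l-1},D_{l-1}'$. We have
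$$
W_l^\top g_l=\tilde W^\top g_l+\Pi_lW_l^\top g_l-\Pi_l\tilde W^\top g_l.
$$
We bound the last two terms as follows.

- Since $\Pi_l$ has rank at most two, $|\Pi_l\tilde W^\top g_l|\le\tau\sqrt m\,|g_l|$.
- By (1), the component of $W_l^\top g_l$ along $\hat h_{l-1}$ is $f(x)/|h_{l-1}|$, which has size at most $C\tau\sqrt m$.
- If the rank is two, let $e$ be a unit vector in the span orthogonal to $h_{l-1}$. The vector $g_l$ depends on $W_l$ only through $W_lh_{l-1}$. So $W_le$ is independent of $g_l$ given the lower layers, and $|\langle W_le,g_l\rangle|\le\tau\sqrt m\,|g_l|$.

As $\|D_{l-1}\|\le\sqrt{2/m}$, we obtain
$$
|g_{l-1}-D_{l-1}\tilde W^\top g_l|\le C\tau(1+|g_l|),
$$
and the same bound for $x'$. Bernstein's inequality in $\tilde W$ gives
$$
\langle D_{l-1}\tilde W^\top g_l,\;D_{l-1}'\tilde W^\top g_l'\rangle=\frac{2|S_{l-1}\cap S_{l-1}'|}m\langle g_l,g_l'\rangle\pm\tau|g_l||g_l'|,
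$$
and the analogous estimates for the two squared norms. At the top layer, Bernstein's inequality in $a$ gives $\langle g_L,g_L'\rangle=2|S_L\cap S_L'|/m\pm\tau$ and $|g_L|^2,|g_L'|^2=1\pm2\tau$.

Downward induction yields $|g_l|,|g_l'|=1\pm CL\tau$, proving (a). Put $A_l=\langle g_l,g_l'\rangle$ and $A_{L+1}=1$. By (5),
$$
A_l=(1-\theta_{l-1}/\pi)A_{l+1}\pm Cl\tau.
$$
Unrolling this recursion and using (4),
$$
|A_1-K_L'(q)|\le C\tau\sum_{l=1}^Ll\,K_{l-1}'(q).
$$
The sum is at most $L^2$. If $q\le1/\pi$, Lemma 3.2 bounds it by $C\sum_ll^{-2}\le C$. This proves (b), with total failure probability $CLe^{-cm\tau^2}$.

**The mean signal.** We may assume $m\ge L$, since otherwise the lemma is vacuous. We first bound a fourth moment. For an independent standard Gaussian vector $\zeta$, put $t_1=D_1\zeta$ and $t_l=D_lW_lt_{l-1}$. Then $\langle g,\zeta\rangle=\langle a,t_L\rangle$, so $\mathbb E|g|^4=\mathbb E|t_L|^4$.

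Given the lower layers, $|t_l|^2$ is the average over the rows $w$ of $W_l$ of
$$
2\langle w,t_{l-1}\rangle^2\,\mathbf 1\{\langle w,h_{l-1}\rangle>0\}.
$$
By the symmetry $w\mapsto-w$, these terms have mean at most $|t_{l-1}|^2$ and second moment at most $6|t_{l-1}|^4$. The same computation applies to $t_1$. Hence $\mathbb E|g|^4\le(1+5/m)^L\le e^5$.

Now take $x'\perp x$, so that $z=Wx$ and $z'=Wx'$ are independent. Let $Y=\langle g(z),g(z')\rangle-\kappa$, and let $E$ be the event that (b) fails for this pair. Then $\mathbb EY^2\le C$, and Cauchy–Schwarz gives $\mathbb E|Y|\mathbf 1_E\le C\sqrt L\,e^{-cm\tau^2}$.

By Markov's inequality, the conditional expectations of $|Y|\mathbf 1_E$ given $(U,z)$ and given $U$ are both at most $\tau$, except with probability $CL\tau^{-1}e^{-cm\tau^2}$. Outside $E$ we have $|Y|\le C\tau$. Since
$$
\mathbb E[Y\mid U,z]=\langle b,g(z)\rangle-\kappa,\qquad \mathbb E[Y\mid U]=|b|^2-\kappa,
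$$
part (c) follows. ∎

## Appendix B. Proof of Theorem 3.5

Write $\|u\|_*=\sqrt d\,|u|$ for the $\ell_2$ attack and $\|u\|_*=\|u\|_1$ for the sign attack.

### B.1 A Single Gaussian Gradient

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. Let $0<\delta\le1/10$, $1/\delta\le s\le\sqrt d$ and $\eta=\delta s/\sqrt d$. Let $M,u\in\mathbb R^D$ with $D\le d$, $|M|\le(1+3\delta)s$ and $\|M\|_4^2\le9\delta s^2$. For a standard Gaussian vector $\gamma$,*
$$
\mathbb P\{\langle u,\phi(M+\gamma)\rangle\le-\eta\|u\|_*\}\ge p:=\exp\big(-(1+C_1\delta)\beta^2s^2/2\big).
$$

*Proof.* Assume $u\ne0$, and note that $1\le s\le\delta s^2$. For the $\ell_2$ attack, the probability is at least
$$
\Phi(-(1+4\delta)s)\ge c\exp\big(-((1+4\delta)s+1)^2/2\big)\ge p.
$$

For the sign attack, let $\mathsf P$ be the law of $X=\operatorname{sign}(M+\gamma)$. We use Pólya's inequality $4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$. It holds because the square $[-t,t]^2$ has Gaussian measure at most that of the centered disc of equal area. With $\Lambda_j=\frac12\log(\Phi(M_j)/\Phi(-M_j))$, it gives
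$$
\mathsf P(X)=e^{\langle\Lambda,X\rangle}\prod_j\sqrt{\Phi(M_j)\Phi(-M_j)}\ \ge\ 2^{-D}e^{-|M|^2/\pi+\langle\Lambda,X\rangle}.
$$
Since $|\Lambda_j|\le C(|M_j|+M_j^2)$, we have $\|\Lambda\|_1\le Cs\sqrt d$ and $|\Lambda|\le C\delta s^2$.

Choose signs $o_j$ with $o_ju_j=|u_j|$. Let $\mathsf Q$ be the product law on $\{\pm1\}^D$ with mean $-\eta o$. Then $\mathsf Q(X)\le2^{-D}e^{-\eta\langle o,X\rangle}$, so
$$
\log\frac{\mathsf P(X)}{\mathsf Q(X)}\ge-\frac{|M|^2}\pi+\langle\Lambda+\eta o,X\rangle.
$$
Under $\mathsf Q$, the last term has mean at least $-\eta\|\Lambda\|_1-\eta^2d\ge-C\delta s^2$. Its standard deviation is at most $|\Lambda|+\eta\sqrt d\le C\delta s^2$. By Chebyshev's inequality, it is at least $-C\delta s^2$ with $\mathsf Q$-probability at least $24/25$.

Under $\mathsf Q$, the variable $R=\langle u,X\rangle+\eta\|u\|_1$ is a sum of independent centered terms of kurtosis $(1+3\eta^2)/(1-\eta^2)\le3$. Hence $\mathbb ER^4\le3(\mathbb ER^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
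$$
\mathsf Q(R\le0)\ge\frac{(\mathbb E|R|)^2}{4\,\mathbb ER^2}\ge\frac{(\mathbb ER^2)^2}{4\,\mathbb ER^4}\ge\frac1{12}.
$$
The two events hold together with $\mathsf Q$-probability at least $1/25$. Therefore $\mathsf P(R\le0)\ge\frac1{25}e^{-|M|^2/\pi-C\delta s^2}\ge p$. ∎

### B.2 The Inputs

Fix $\delta=\min(1/10,\epsilon/C_1)$ and put
$$
\lambda=\max\{\kappa,\,1/(\delta^2d)\},\qquad s=\sqrt{\lambda d},\qquad \eta=\delta\sqrt\lambda.
$$
By choosing $L_0,d_0$ large, we may assume that $\lambda$ is as small as we like in terms of $\delta$. With $p$ from Lemma B.1, set
$$
B=\lceil\lambda^{-2/3}\rceil,\qquad k=\lfloor d/B\rfloor,\qquad N=\lceil d\lambda^{-1/6}/p\rceil,\qquad n=BN.
$$
Since $\lambda\ge1/d$ and $s^2\le\kappa d+\delta^{-2}$, we have $n\le4d^{11/6}/p\le n_0$ for large $d$. Also $k\ge s^2\lambda^{-1/3}/4$ and $\log n\le Cs^2\log(1/\lambda)$, so
$$
\log n\le Ck\lambda^{1/3}\log(1/\lambda). \tag{6}
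$$

Take $B$ disjoint blocks of $k$ coordinates. On each block choose $N$ unit vectors whose pairwise inner products are at most $\lambda^{1/7}$. Such vectors exist, because independent uniform vectors in $\{\pm k^{-1/2}\}^k$ fail with probability at most $N^2e^{-k\lambda^{2/7}/2}<1$, by (6). These are our inputs.

### B.3 Three Likely Events

Write $\hat g_i=\hat g(Wx_i)$, $G_i=W^\top\hat g_i$ and $V=W^\top\hat b$. Decompose $\hat g_i=\rho_i\hat b+\sigma_ie_i$, where $\sigma_i=\sqrt{1-\rho_i^2}$ and $e_i$ is a unit vector orthogonal to $\hat b$.

**Event $E_1$.** Lemma 3.3 holds for all pairs of inputs, with $\tau=\kappa\lambda^{1/7}\ge cL^{-24/7}$. Since $m\tau^2\ge cL^{1/7}\log n_0$, this fails with probability at most $CL^5n_0^{2-cL^{1/7}}\le d^{-2}$.

On $E_1$, Lemma 3.2 gives $\langle\hat g_i,\hat g_{i'}\rangle\le\kappa(1+C\lambda^{1/7})$ for $i\ne i'$. Hence
$$
\rho_i=\sqrt\kappa\,(1\pm C\lambda^{1/7}),\qquad \langle e_i,e_{i'}\rangle\le C\kappa\lambda^{1/7}\le\mu:=\lambda^{9/8}. \tag{7}
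$$

**Event $E_2$.** We have $|V|\le(1+\delta)\sqrt d$ and $\|V\|_\infty\le3\sqrt{\log d}$. As $V$ is standard Gaussian, this fails with probability at most $d^{-2}$ for large $d$. It implies $\|V\|_4^2\le\delta d$.

**Event $E_3$.** For every $i$, with $I$ the block of $x_i$, we have $|G_i|\le3\sqrt d$ and $|(G_i)_I|\le3\sqrt k$. By (3),
$$
|G_i|^2\le|\gamma|^2+\omega^2,\qquad |(G_i)_I|^2\le|\gamma_I|^2+\omega^2.
$$
Each of $|\gamma|\le2\sqrt d$, $|\gamma_I|\le2\sqrt k$ and $|f(x_i)|\le\sqrt k\,|h_L(x_i)|$ fails with probability at most $e^{-k/2}$. Thus $\mathbb P(E_1\setminus E_3)\le3ne^{-k/2}\le d^{-2}$, by (6) and $n\ge d$.

### B.4 Excluding Every Classifier

**Reduction to a net.** Let $\mathcal U$ be an $\eta/24$-net of the unit sphere of $\|\cdot\|_*$, of size at most $(49/\eta)^d$. For each $u\in\mathcal U$, fix a block $I=I(u)$ carrying at most a fraction $1/B$ of $|u|^2$ (for the $\ell_2$ attack) or of $\|u\|_1$ (for the sign attack). Then $\|u_{I^c}\|_*\ge1/2$.

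Suppose that $E_3$ holds and the noises are separable. Normalize a vector having positive inner product with every $\phi(G_i)$, and round it to $u\in\mathcal U$. Rounding changes each inner product by at most $\eta/8$. For inputs on $I(u)$, deleting the coordinates in $I(u)$ changes it by at most $3/B\le\eta/8$. So the following event occurs:
$$
A_u=\Big\{\langle u_{I^c},\phi(G_i)_{I^c}\rangle>-\tfrac\eta2\|u_{I^c}\|_*\ \text{ for all inputs $x_i$ on }I\Big\}.
$$

**Comparison.** Fix $u$. Condition on $U$, on $V$, and on the columns of $W$ in $I$. These determine $\rho_i$ and $e_i$ for the inputs on $I$. Suppose that $E_2$ holds and that (7) holds for these inputs. For $j\notin I$,
$$
G_{ij}=\rho_iV_j+\sigma_iH_{ij},\qquad H_{ij}=\langle W_{\cdot j},e_i\rangle.
$$
Conditionally, the vectors $(H_{ij})_i$ are independent over $j$. Each is centered Gaussian with unit variances and correlations at most $\mu$.

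Fix $j$ and condition on all the other such vectors. Since $\phi$ is nondecreasing, $A_u$ requires each $H_{ij}$ to lie in a half-line, possibly empty or all of $\mathbb R$. All these half-lines point the same way, as determined by the sign of $u_j$. By Slepian's inequality, the probability of $A_u$ does not decrease if we replace $H_{ij}$ by
$$
\sqrt\mu\,Z_j+\sqrt{1-\mu}\,\gamma_{ij},
$$
where the $Z_j$ and $\gamma_{ij}$ are independent standard normals. We make this replacement for each $j\notin I$ in turn.

**The independent model.** After the replacement, $(G_i)_{I^c}=s_i(M_i+\gamma_i)$, where
$$
s_i=\sigma_i\sqrt{1-\mu}\in[1-C\lambda,1],\qquad M_i=\frac{\rho_iV_{I^c}+\sigma_i\sqrt\mu\,Z}{s_i}.
$$
By Gaussian concentration,
$$
\mathbb P(\sqrt\mu\,|Z|>\delta s)=\mathbb P(|Z|>\delta\lambda^{-1/16}\sqrt d)\le e^{-\delta^2\lambda^{-1/8}d/8}.
$$
Outside this event, (7) and $E_2$ give $|M_i|\le(1+3\delta)s$ and $\|M_i\|_4\le3\sqrt\delta\,s$. Given $Z$, the $N$ constraints in $A_u$ are independent. By Lemma B.1 and $s_i\ge1/2$, each fails with probability at least $p$. So all of them hold with probability at most $e^{-Np}\le e^{-\lambda^{-1/6}d}$.

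Summing over the net, the noises are separable with probability at most
$$
3d^{-2}+\Big(\frac{49}{\delta\sqrt\lambda}\Big)^d\Big(e^{-\delta^2\lambda^{-1/8}d/8}+e^{-\lambda^{-1/6}d}\Big)\le3d^{-2}+e^{-d}\le\frac1d,
$$
for small $\lambda$ and large $d$. ∎

## Appendix C. Proof of Theorem 3.6

### C.1 Hessian Ascent

The next lemma is the lower bound of Subag (2021), with an arbitrary constant in the failure exponent. Lower tails of this kind also appear in Huang and Sellke (2023). We include Subag's argument to make the probability explicit.

**Lemma C.1.** *Let $\xi(q)=\sum_{p=2}^Pc_pq^p$ with $c_p\ge0$. Let $Y(x)=\sum_p\sqrt{c_p}\,\langle\Gamma_p,x^{\otimes p}\rangle$ on $\mathbb R^D$, where the $\Gamma_p$ are independent standard Gaussian tensors. For all $\epsilon,A>0$ and all large $D$, with probability at least $1-e^{-AD}$,*
$$
\max_{|x|=1}Y(x)\ge\Big(\int_0^1\sqrt{\xi''(q)}\,dq-\epsilon\Big)\sqrt D.
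$$

*Proof.* A net bound on the operator norms of the $\Gamma_p$ gives $R=R(\xi,A)$ with the following property. Except with probability $\frac12e^{-AD}$, the second and third derivatives of $Y$ have operator norm at most $R\sqrt D$ on the unit ball. Fix a large integer $J$.

For fixed $x\ne0$, the Hessian restricted to $x^\perp$ is $\sqrt{\xi''(|x|^2)}$ times a GOE matrix with off-diagonal variance $1$ (Subag, 2021, eq. (3.10) of the arXiv version). The normalized GOE spectral measure leaves any fixed weak neighborhood of the semicircle law with probability $e^{-\Omega(D^2)}$ (Ben Arous and Guionnet, 1997). So the top eigenvalue of this restriction is at least $(2\sqrt{\xi''(|x|^2)}-\epsilon/2)\sqrt D$, except with probability $e^{-\Omega(D^2)}$.

On each sphere $|x|^2=j/J$, $1\le j<J$, the derivative bounds make this eigenvalue $O_{R,J}(\sqrt D)$-Lipschitz in $x$. A union bound over nets of size $e^{O(D)}$ extends the estimate to all points of these spheres, with $\epsilon$ in place of $\epsilon/2$.

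Start at any $x_1$ with $|x_1|^2=1/J$, so that $Y(x_1)\ge-R\sqrt D/J$. Let $x_{j+1}=x_j\pm J^{-1/2}e_j$, where $e_j\perp x_j$ is a top unit eigenvector and the sign makes the first-order term nonnegative. Then $|x_j|^2=j/J$, and Taylor's theorem gives
$$
Y(x_{j+1})-Y(x_j)\ge\frac1J\Big(\sqrt{\xi''(j/J)}-\frac\epsilon2-\frac R{\sqrt J}\Big)\sqrt D.
$$
Summing over $j$ proves the claim if $J$ is large enough. ∎

### C.2 Comparison with the Network

Fix $L$. We choose a large integer $A$ depending on $L$, and then $C_L$ depending on $A$ and $L$. Call an event *rare* if its probability is at most $Ce^{-2Ad}$. Outside a rare event, any given family of at most $e^{2Ad}$ standard normal variables is bounded in absolute value by $3\sqrt{Ad}$.

Write $\xi=K_L'-\kappa=\sum_{p\ge1}c_pq^p$ and $P=A^5$. By (4), $1-K_L'(\cos\theta)\le L\theta/\pi$. Hence, for large $A$,
$$
\sum_{p>P}c_p\le C\big(1-K_L'(1-1/P)\big)\le CL/\sqrt P\le A^{-2}.
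$$
By Lemma 3.2 and monotone convergence, the polynomial $\xi_P=\sum_{p=2}^Pc_pq^p$ satisfies $\int_0^1\sqrt{\xi_P''}\ge1.75\sqrt\kappa$ for large $A$.

**The inputs.** Let $\mathcal U$ be a $3e^{-A}$-net of the unit sphere, of size at most $e^{Ad}$. For $u\in\mathcal U$, let $\mathcal X_u$ be a geodesic $A^{-6}$-net of the unit sphere of $u^\perp$, also of size at most $e^{Ad}$. The inputs are the at most $e^{2Ad}$ points of $\bigcup_u\mathcal X_u$.

**The limiting field.** Fix $u$, and let $Y$ be the centered Gaussian field with covariance $\xi(\langle x,x'\rangle)$ on the unit sphere of $u^\perp$. Split it by degree into independent parts $Y_{\le P}$ and $Y_{>P}$. Condition on the degree-one term, and apply Lemma C.1 with exponent $3A$ in a $(d-2)$-dimensional subspace where that term vanishes. Outside a rare event, $\max Y_{\le P}\ge1.7\sqrt{\kappa d}$.

On each great circle, $Y_{\le P}$ is a trigonometric polynomial of degree at most $P$. By Bernstein's derivative inequality, it is $P\|Y_{\le P}\|_\infty$-Lipschitz. Outside a rare event, therefore,
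$$
\|Y_{\le P}\|_\infty\le3\sqrt{Ad}+A^{-1}\|Y_{\le P}\|_\infty,
$$
and rounding the maximizer to $\mathcal X_u$ loses at most $6\sqrt{d/A}$. The rounded point is independent of $Y_{>P}$, whose value there is at least $-3\sqrt{d/A}$ outside a rare event. For large $A$ we conclude that, outside a rare event,
$$
\max_{\mathcal X_u}Y\ge1.6\sqrt{\kappa d}. \tag{8}
$$

**The finite network.** Apply Lemma 3.3 with a small constant $\tau=\tau(A,L)$. Since $m\ge C_Ld$, outside a rare event,
$$
\langle g(Wx)-b,\;g(Wx')-b\rangle=\xi(\langle x,x'\rangle)\pm A^{-2}\qquad\text{for all }x,x'\in\mathcal X_u.
$$
The vector $Wu$ is independent of $U$ and of the restriction of $W$ to $u^\perp$. Conditionally on these, $X(x)=-\langle Wu,g(Wx)-b\rangle$ is a centered Gaussian field with the covariance just displayed.

Add independent Gaussians of variance at most $2A^{-2}$ to the $X(x)$, so that every variance becomes $\xi(1)+A^{-2}$. Add one common Gaussian of variance $A^{-2}$ to all the $Y(x)$. The two modified fields have equal variances, and the first has the smaller covariances. Outside a rare event, all added terms have size at most $5\sqrt{d/A}$. Slepian's inequality and (8) thus give $\max_{\mathcal X_u}X\ge1.5\sqrt{\kappa d}$ outside a rare event.

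**All classifiers.** Take a union bound over $\mathcal U$. By Lemma 3.3(c) and the independence of $b$ and $W$, we also have $|W^\top b|\le1.1\sqrt{\kappa d}$ except with probability $Ce^{-cd}$. Then every $u\in\mathcal U$ has an input $x$ with
$$
\langle u,\nabla f(x)\rangle=\langle u,W^\top b\rangle-X(x)\le-0.4\sqrt{\kappa d}.
$$
By (3) and Lemma 3.3(a), outside a rare event all inputs satisfy $|\nabla f(x)|\le C\sqrt{Ad}$. Replacing an arbitrary unit vector by its nearest point in $\mathcal U$ therefore changes these inner products by at most $Ce^{-A}\sqrt{Ad}$, which is less than $0.4\sqrt{\kappa d}$ for large $A$.

So no vector separates the noises, except with probability $Ce^{-Ad}+Ce^{-cd}\le1/d$. ∎
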